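# A Direct Proof of the Big-M Free Formulation of Type 1−Wasserstein Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

Jiang and Xie base their variable fixing method for type 1−Wasserstein chance constrained programs on the equivalence of a big-M formulation and a big-M free formulation. Their proof goes through a conditional value-at-risk (CVaR) reformulation, two dualizations, and an earlier extended formulation. We prove the equivalence with none of these tools, by substituting the two values of each binary variable. We require that the polyhedron in the big-M free formulation is bounded and that the deterministic constraints are kept. We also relax one strict inequality, determine exactly which decisions this adds, and recover equality of the optimal values of the two printed formulations when the deterministic set equals the polyhedron and the big-M formulation is feasible. Examples show that the printed statement needs such qualifications. For unrestricted support and a corrected rounding in the cardinality constraint, a separate elementary argument shows that the formulations describe the chance constraint exactly.

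*Key words*: Chance Constraint; Wasserstein Ambiguity Set; Big-M Free Formulation; Variable Fixing

---

## 1. Introduction

We consider the Distributionally Robust Chance Constrained Program (DRCCP)

$$\min_{x\in\mathcal X}\Big\{c^\top x:\ \inf_{\mathbb P\in\mathcal P_1}\mathbb P\big\{\xi: a_i(x)^\top\xi\le b_i(x),\ \forall i\in[I]\big\}\ge 1-\varepsilon\Big\}.\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^n$ is nonempty and compact, $\varepsilon\in(0,1)$, and the maps $a_i,b_i$ are affine. Let $\widehat{\mathbb P}$ be the empirical distribution of samples $\widehat\xi^1,\dots,\widehat\xi^N\in\mathbb R^m$. For a radius $\theta\ge0$, the set $\mathcal P_1$ consists of all distributions $\mathbb P$ on $\mathbb R^m$ with $W_1(\mathbb P,\widehat{\mathbb P})\le\theta$, where $W_1$ is the infimum of $\mathbb E\|\xi-\xi'\|$ over couplings. As in Jiang and Xie (2023), we assume throughout that

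$$\|a_i(x)\|_*=\|a_1(x)\|_*\qquad\forall i\in[I],\ x\in\mathcal X.$$

We cite that preprint as JX. Its central reformulation result, Theorem 3, states that a big-M formulation of (1) is equivalent to a big-M free one. The relaxation of the latter supplies the dual bound and the optimality cuts of their type 1 algorithm. This paper gives a short proof of that theorem. All numbering and all comments on printed statements refer to the original preprint; we have not compared them with the later revision.

### 1.1. Relevant Literature

The big-M formulation is due to Xie (2021) and Chen et al. (2024). Ho-Nguyen et al. (2022, 2023) strengthened it with a cardinality constraint. The big-M free formulation adapts a construction of Ahmed et al. (2017) for regular chance constraints, which in turn uses the variable splitting of Balas (1998).

The only proof of the equivalence that we know is the one in JX. It starts from the CVaR form of (1) in Xie (2021, corollary 1), which rests on Wasserstein strong duality (Blanchet and Murthy 2019, Gao and Kleywegt 2023). It then passes to the dual representation of CVaR, inserts binary variables, dualizes again, adds slack variables, and invokes proposition 9 of Ahmed et al. (2017). This connects the big-M free formulation to (1). The connection from (1) to the big-M formulation is taken from the literature. The CVaR form remains the starting point of recent work such as Wang et al. (2026).

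Our two ingredients are standard. Big-M constraints linearize a product with a binary variable (see Zeng et al. 2014 for chance constraints), and Balas's splitting is uniquely determined at binary points. The simplification is that these two facts already prove the theorem, so there is no need to pass through (1).

### 1.2. Summary of Contributions

(i) Theorem 1 proves the equivalence without duality, CVaR, or any cited result. It assumes a bounded polyhedron, keeps the constraint $x\in\mathcal X$, and omits the strict inequality $\lambda>0$ printed in JX.

(ii) Proposition 1 determines the exact effect of that strict inequality. Corollary 1 then covers the printed formulations when $\mathcal X$ equals the polyhedron and the big-M formulation is feasible. Example 1 shows that the statement is false without qualifications of this kind.

(iii) Theorem 2 derives the connection to (1) from the definition of $W_1$, with support $\mathbb R^m$. Its cardinality bound is that of JX when $\theta=0$ or $N\varepsilon$ is an integer, and is smaller by one otherwise. Theorem 1 does not depend on this result.

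**Organization.** Section 2 proves the equivalence, Section 3 relates the formulations to (1), and Section 4 deduces the variable fixing cuts. Section 5 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $(t)_+=\max\{t,0\}$. The dual of the norm $\|\cdot\|$ is $\|\cdot\|_*$, the all-ones vector is $\mathbf e$, and $\mathbb I$ is the zero-one indicator. Optimal values are infima. A *decision* is the $x$-component of a solution. Constraints indexed by $i$ or $j$ are imposed for all $i\in[I]$ and $j\in[N]$.

## 2. Equivalence of the Big-M and Big-M Free Formulations

### 2.1. The Two Formulations

Define the slack of row $i$ in scenario $j$, and its homogenization, by

$$g_{ij}(x)=b_i(x)-a_i(x)^\top\widehat\xi^j,\qquad \bar g_{ij}(u,t)=g_{ij}(u)-(1-t)\,g_{ij}(0).$$

Thus $\bar g_{ij}$ is the linear function that JX write as $t\,g_{ij}(u/t)$. It satisfies $\bar g_{ij}(x,1)=g_{ij}(x)$ and $\bar g_{ij}(0,0)=0$.

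Fix an integer $K\ge1$. The choice in JX is $K=N-\lfloor N\varepsilon\rfloor+\mathbb I\{\theta>0\}$. Both formulations use a *tuple* $(x,z,\gamma,s,y)$ subject to

$$x\in\mathcal X,\quad z\in\{0,1\}^N,\quad \sum_{j}z_j\ge K,\quad \gamma\ge0,\quad s\ge0,\quad y\le0,\quad y_j+\gamma\le s_j.\tag{2}$$

Choose constants with $-M_{ij1}\le g_{ij}(x)\le M_{ij2}$ for all $x\in\mathcal X$. The **big-M formulation (3)** minimizes $c^\top x$ subject to (2) and

$$\theta\lambda-\varepsilon\gamma\le\frac1N\sum_j y_j,\qquad \|a_1(x)\|_*\le\lambda,\tag{3a}$$

$$s_j\le g_{ij}(x)+M_{ij1}(1-z_j),\qquad s_j\le M_{ij2}z_j.\tag{3b}$$

Let $Q=\{x:D^\top x\le d\}$ contain $\mathcal X$, and let $\ell\in\mathbb R$. The **big-M free formulation (4)** minimizes $\widehat y$ subject to (2) and

$$\theta\|a_1(x)\|_*-\varepsilon\gamma\le\frac1N\sum_j y_j,\tag{4a}$$

$$s_j\le\bar g_{ij}(u^j,z_j),\tag{4b}$$

$$x=u^j+w^j,\qquad D^\top u^j\le dz_j,\qquad D^\top w^j\le d(1-z_j),\tag{4c}$$

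$$\widehat y\ge c^\top u^j+\ell(1-z_j),\qquad \widehat y\ge c^\top w^j+\ell z_j.\tag{4d}$$

### 2.2. A Direct Proof

**Theorem 1.** *Suppose that $Q\supseteq\mathcal X$ is bounded and that $\ell$ is a lower bound on the optimal value of (3). Then (3) and (4) have the same feasible tuples, and for each of them the least feasible $\widehat y$ is $c^\top x$. In particular, they have the same optimal value and the same optimal tuples.*

*Proof.* Fix a tuple satisfying (2). Since $\theta\ge0$, some $\lambda$ satisfies (3a) if and only if (4a) holds. We show that in both formulations the remaining condition on the tuple is

$$s_j\le z_j\,g_{ij}(x).\tag{5}$$

**Step 1.** If $z_j=1$, then (3b) reads $s_j\le\min\{g_{ij}(x),M_{ij2}\}=g_{ij}(x)$. If $z_j=0$, it reads $s_j\le\min\{g_{ij}(x)+M_{ij1},0\}=0$. So (3b) is (5).

**Step 2.** The nonempty bounded set $Q$ contains no ray, so $D^\top u\le0$ implies $u=0$. Hence (4c) forces $u^j=0$ if $z_j=0$, and $w^j=0$ if $z_j=1$. That is,

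$$u^j=z_jx,\qquad w^j=(1-z_j)x.\tag{6}$$

Conversely, (6) satisfies (4c) because $x\in Q$. Substituting (6) turns (4b) into (5), and (4d) into $\widehat y\ge\max\{c^\top x,\ell\}$.

The feasible tuples therefore coincide. Each is feasible for (3), so $\max\{c^\top x,\ell\}=c^\top x$. □

Since $\mathcal X$ is compact, $Q$ can always be made bounded by adding box constraints. Note also that Step 1 does not involve $Q$ or $\ell$. The feasible tuples of (3) are always described by (2), (4a) and (5), and we use this description below.

### 2.3. Relation to the Printed Statement

Formulation (11) of JX is (4) without the constraint $x\in\mathcal X$. When $\mathcal X=Q$, this constraint follows by adding the two inequalities in (4c). Formulation (10) of JX is (3) with the additional constraint $\lambda>0$, and we call it $(3^+)$. To describe the effect of this constraint, let $E=\emptyset$ if $\theta=0$, and otherwise let

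$$E=\Big\{x\in\mathcal X:\ a_1(x)=0,\ \min_i b_i(x)=0\Big\}.$$

Xie (2021, proposition 1) already treats decisions with $a_1(x)=0$ separately, and the last inequality in the proof of part (i) below appears there.

**Proposition 1.**

*(i) The feasible decisions of $(3^+)$ are exactly the feasible decisions of (3) outside $E$.*

*(ii) If $\mathcal X$ is convex and $(3^+)$ is feasible, then every point of $E$ is a limit of feasible decisions of $(3^+)$.*

*Proof.* (i) Take any feasible solution of (3). If $\theta=0$, we may increase $\lambda$ freely. If $a_1(x)\ne0$, then $\lambda>0$ already. Otherwise $\theta>0$ and every $a_i(x)$ vanishes, so $g_{ij}(x)=b_i(x)$. Some $z_j$ equals one, so (5) gives $\beta:=\min_i b_i(x)\ge0$.

If $\beta>0$, then $x$ is feasible for $(3^+)$ with $z=\mathbf e$, $\gamma=\beta$, $s=\beta\mathbf e$, $y=0$ and $\lambda=\varepsilon\beta/\theta$. If $\beta=0$, then (5) forces $s=0$. Hence $y_j\le-\gamma$ and $\theta\lambda\le(\varepsilon-1)\gamma\le0$, which excludes $\lambda>0$.

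(ii) Let $x^0\in E$, and let $(x,z,\gamma,s,y,\lambda)$ be feasible for $(3^+)$. For $t\in(0,1]$, the point $x^t=tx+(1-t)x^0\in\mathcal X$ satisfies $a_1(x^t)=ta_1(x)$ and $g_{ij}(x^t)\ge tg_{ij}(x)$. So $(x^t,z,t\gamma,ts,ty,t\lambda)$ is feasible for $(3^+)$. Let $t\downarrow0$. □

**Corollary 1.** *Let $Q\supseteq\mathcal X$ be bounded, and let $\ell$ be a lower bound on the optimal value of $(3^+)$. Suppose either that $E=\emptyset$, or that $\mathcal X$ is convex and $(3^+)$ is feasible. Then $(3^+)$ and (4) have the same optimal value, and the optimal decisions of $(3^+)$ are those of (4) outside $E$. In particular, this holds for formulations (10) and (11) of JX exactly as printed whenever $\mathcal X=Q$ and (10) is feasible.*

*Proof.* By Proposition 1, (3) and $(3^+)$ have the same optimal value and the same feasible decisions outside $E$. Apply Theorem 1. □

None of these qualifications can simply be dropped.

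**Example 1.** Let $n=m=I=1$, $N=K=2$, $\varepsilon=1/2$, $\theta=1/4$, $\widehat\xi^1=\widehat\xi^2=0$, $c=1$ and $\ell=-1$, with the absolute value as norm. Then $z=\mathbf e$, and $x\in\mathcal X$ is feasible for (3) exactly when $b_1(x)\ge|a_1(x)|/2$.

(a) *Omitting $x\in\mathcal X$.* Let $\mathcal X=[0,1]$ and $a_1=b_1\equiv1$, so (3) and $(3^+)$ have value $0$. If $Q=[-1,1]$ and $x\in\mathcal X$ is omitted, then (4) admits $x=\widehat y=-1$.

(b) *Unbounded $Q$.* In the same instance, keep $x\in\mathcal X$ but take $D=d=0$. Then (4) admits $x=0$, $u^j=-1/2$, $w^j=1/2$ and $\widehat y=-1/2$.

(c) *Nonconvex $\mathcal X$ with $E\neq\emptyset$.* Let $\mathcal X=\{0,1\}$, $Q=[0,1]$ and $a_1(x)=b_1(x)=x$. Then $(3^+)$ has value $1$, while (4) has value $0$.

(d) *Infeasible $(3^+)$ with $E\neq\emptyset$.* Let $\mathcal X=Q=[0,1]$, $a_1(x)=x$ and $b_1\equiv0$. Then $(3^+)$ is infeasible, while (4) has value $0$. ⋄

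## 3. Exactness of the Formulations for the DRCCP

The argument in JX also connects the formulations to DRCCP (1). We now prove this connection directly, so that no part of the chain is left to a citation.

Up to the precise cardinality bound, the result is known (Xie 2021, Chen et al. 2024, Ho-Nguyen et al. 2023). Step 2 below is the usual weak duality estimate. Step 3 uses the greedy transport described by Chen et al. (2024), with an order statistic as the threshold, as in Ho-Nguyen et al. (2022). Yang et al. (2026) use a related mass allocation argument for contextual constraints.

**Theorem 2.** *Let $K=N-\lceil N\varepsilon\rceil+1$ if $\theta>0$, and $K=N-\lfloor N\varepsilon\rfloor$ if $\theta=0$. Under the standing assumptions of support $\mathbb R^m$ and equal dual norms, DRCCP (1) and formulation (3) have the same feasible decisions.*

*Proof.* Fix $x\in\mathcal X$, and put $\alpha=\|a_1(x)\|_*$ and $h_j=\min_i g_{ij}(x)$.

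**Step 1.** Suppose $\theta\alpha=0$. Then (2), (4a) and (5) are solvable if and only if $h_j\ge0$ for at least $K$ indices. Indeed, $z_j=1$ implies $h_j\ge s_j\ge0$. Conversely, we can take $z_j=\mathbb I\{h_j\ge0\}$, $\gamma=0$ and $s=y=0$.

If $\theta=0$, this condition is the chance constraint under $\widehat{\mathbb P}$. If $\alpha=0$, then since $1\le K\le N$, both this condition and the chance constraint say that $\min_i b_i(x)\ge0$.

From now on, let $\theta\alpha>0$. Put $r_j=(h_j)_+$ and

$$U=\{\xi:\ a_i(x)^\top\xi>b_i(x)\text{ for some }i\}.$$

By the definition of the dual norm, $\widehat\xi^j$ has distance $(g_{ij}(x))_+/\alpha$ from the $i$th of these half-spaces. Its distance from $U$ is therefore $r_j/\alpha$.

**Step 2.** Suppose that a tuple with decision $x$ satisfies (2), (4a) and (5). Then $\varepsilon\gamma\ge\theta\alpha>0$ and $y_j+\gamma\le s_j\le r_j$. Together with $y_j\le0$, this gives

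$$\gamma\,\mathbb I\{\xi\in U\}\le\alpha\|\xi-\widehat\xi^j\|-y_j\qquad\forall \xi\in\mathbb R^m.$$

For $\mathbb P\in\mathcal P_1$, integrate against a coupling of $\mathbb P$ and $\widehat{\mathbb P}$, and take the infimum over couplings. By (4a),

$$\gamma\,\mathbb P(U)\le\alpha\theta-\frac1N\sum_jy_j\le\varepsilon\gamma.$$

Hence $x$ is feasible for (1).

**Step 3.** Suppose that $x$ is feasible for (1). Relabel so that $r_1\le\dots\le r_N$, put $k=\lceil N\varepsilon\rceil$, and set

$$\gamma=r_k,\qquad s_j=r_j,\qquad y_j=\min\{r_j-\gamma,0\},\qquad z_j=\mathbb I\{r_j>0\}.$$

Only (4a) and the cardinality constraint need checking. Define $p_j=1/N$ for $j<k$, $p_k=\varepsilon-(k-1)/N$, and $p_j=0$ for $j>k$. These masses lie in $[0,1/N]$, sum to $\varepsilon$, and satisfy

$$\sum_jp_jr_j=\varepsilon\gamma+\frac1N\sum_jy_j.$$

If (4a) failed, then $\sum_jp_jr_j/\alpha<\theta$. We could then choose points $\zeta^j\in U$ with $\sum_jp_j\|\zeta^j-\widehat\xi^j\|<\theta$. For small $\delta>0$, the masses $p_j'=(1-\delta)p_j+\delta/N\le1/N$ satisfy the same strict inequality and sum to more than $\varepsilon$. Moving mass $p_j'$ from each $\widehat\xi^j$ to $\zeta^j$ would give $\mathbb P\in\mathcal P_1$ with $\mathbb P(U)>\varepsilon$, a contradiction.

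So (4a) holds, and it forces $r_k=\gamma>0$. Therefore $\sum_jz_j\ge N-k+1=K$. □

When $\theta>0$ and $N\varepsilon$ is not an integer, the value of $K$ in JX is larger by one, and it can exclude feasible decisions of (1). For instance, if $N\varepsilon<1$, it requires $\sum_jz_j\ge N+1$. Theorem 1 is unaffected, since it holds for every $K\ge1$. In the numerical study of JX, $N\varepsilon$ is always an integer.

## 4. Variable Fixing

The optimality cuts of JX, a form of probing (Savelsbergh 1994), also follow from (6). Let $v^*$ be the optimal value of (3), let $v^U\ge v^*$ be finite, and let $\mathcal S_0,\mathcal S_1\subseteq[N]$ be disjoint. Fix $z_j=0$ on $\mathcal S_0$ and $z_j=1$ on $\mathcal S_1$, and define two values under these fixings:

- $\bar v$ is the optimal value of (3).
- $\widehat v$ is the optimal value of (4) after relaxing $z$ to $[0,1]^N$, dropping $x\in\mathcal X$, replacing $\ell$ by $v^U$, and keeping (4d) only for $j\notin\mathcal S_0\cup\mathcal S_1$.

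**Corollary 2.** *If $\bar v>v^*$ or $\widehat v>v^U$, then every optimal tuple of (3) satisfies*

$$\sum_{j\in\mathcal S_0}z_j+\sum_{j\in\mathcal S_1}(1-z_j)\ge1.$$

*Proof.* The left side is a nonnegative integer, so an optimal tuple violating the cut obeys all the fixings. This gives $\bar v\le v^*$. Extending the tuple by (6) and $\widehat y=v^U$ gives $\widehat v\le v^U$. □

For $\theta=0$ and $K=N-\lfloor N\varepsilon\rfloor$, the first test is Theorem 1 of JX, with the same argument. The second test is their Corollary 7, except that they allow $\widehat v=v^U$. Strictness is needed. If $Q$ is bounded, $K=N$ and $\mathcal S_0=\mathcal S_1=\emptyset$, then $z=\mathbf e$ and $w^j=0$. Thus $\widehat v\ge v^U$, although the cut reads $0\ge1$.

## 5. Conclusion

With a bounded polyhedron and the deterministic constraints retained, the big-M and big-M free formulations are two linearizations of the same inequality, $s_j\le z_jg_{ij}(x)$. Checking $z_j=0$ and $z_j=1$ proves their equivalence, and the strict inequality $\lambda>0$ removes only the decisions in $E$. The Wasserstein distance is needed only for the separate question of exactness, which one pointwise inequality and one transport plan settle under the assumptions of Theorem 2.
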